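\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Gradient Descent Learns Linear Systems, Kalman Filters and Wiener Models with a Constant Number of Extra States}
\author{Claude}
\date{Autonomous unpublished manuscript}

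\begin{document}
\maketitle

\begin{abstract}
We prove that perturbed stochastic gradient descent trains a linear recurrent network with $n+2$ hidden units, in polynomial time, on any stationary data with $n$ hidden states. The trained network predicts nearly as well as every linear filter of polynomially bounded memory and norm, and it uses only $n$ of its units. This gives proper learning of all stable multi-input multi-output linear systems, and of Kalman filters, with no assumption of passivity, controllability or observability. For Gaussian inputs the result extends to non-linear outputs: with a polynomial readout of fixed degree $d$, it suffices to train $n+2d$ units. The algorithm minimizes the squared prediction error with state noise and a small activation penalty. It makes no projections, and its perturbations are drawn in advance, independently of the data.
\end{abstract}

\section{Introduction}

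A recurrent network has to summarize a long history of inputs in a small hidden state. In practice gradient descent finds such summaries, although the training objective is not convex. The basic test case for a theory of this phenomenon is data generated by a linear dynamical system of order $n$,
\begin{equation}\label{eq:lds}
h^\star_{t+1}=A_\star h^\star_t+B_\star x_t,\qquad y_t=C_\star h^\star_t+D_\star x_t+\text{noise}.
\end{equation}
Hardt, Ma and Recht~\cite{HMR} showed that projected stochastic gradient descent learns \eqref{eq:lds} from independent inputs in polynomial time, provided that the system is \emph{acquiescent}. This is a strong passivity condition on the characteristic polynomial of $A_\star$. They weakened it by adding states, in a number that grows with the memory $1/(1-\rho(A_\star))$. A model whose state can hold the whole relevant history needs only linear regression. The question is therefore whether gradient descent works for \emph{every} stable system when the model is about as small as the system.

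In this work we show that it does, once it is suitably perturbed. The inputs may be correlated, and the outputs may be non-linear. We train the network
\begin{equation}\label{eq:net}
h_{t+1}=Ah_t+Bx_t+\xi_t,\qquad \hat y_t=C\psi(h_t,x_t),
\end{equation}
where $h_t\in\R^m$, $x_t\in\R^q$ and $\hat y_t\in\R^p$. The vectors $\xi_t\sim N(0,I_m)$ are independent noise supplied by the learner, and $\psi$ lists all monomials of degree at most $d$. For $d=1$ this is a linear dynamical system with an output bias. For $d>1$ it is a Wiener model, a linear recurrence followed by a static non-linearity, as in the layers of deep state space models~\cite{LRU}. The matrices in $\theta=(A,B,C)$ are dense and unconstrained.

For stable $A$, the \emph{risk} and the \emph{training objective} are the steady-state expectations
\begin{equation}\label{eq:obj}
f(\theta)=\E\|\hat y_t-y_t\|^2,\qquad J(\theta)=f(\theta)+\E\,h_t^\top\Lambda h_t,\qquad \Lambda=\mu\diag(1,2,\dots,m),
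\end{equation}
with a small $\mu>0$. The state noise can be removed after training. By Jensen's inequality, averaging the readout over the noise does not increase the risk, and for $d=1$ this amounts to setting $\xi_t=0$.

\subsection{Our results}

We say that stationary data have \emph{order} $n$ if the covariance between past inputs and the future has rank at most $n$ (Definition~\ref{def:order}). Linear systems and hidden Markov models with $n$ states are examples. Let $\OPT_{d,L,R}$ be the least risk of a polynomial of degree at most $d$ in $(x_t,x_{t-1},\dots,x_{t-L})$ whose coefficients have Euclidean norm at most $R$. Such a predictor stores $Lq$ past values, and $L$ may be much larger than $n$.

\begin{theorem}[Informal]\label{thm:informal}
Fix $d$. Suppose that the data have order $n$ and, if $d>1$, that they are driven by a Gaussian process. For every width $m\ge n+2d$, perturbed stochastic gradient descent on $J$ finds a network with
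\[
f(\theta)\le\OPT_{d,L,R}+\varepsilon
\]
using $\poly(m,p,q,L,R,1/\varepsilon)$ time and samples. The bound still holds after all but the first $n$ hidden units are deleted.
\end{theorem}

The algorithm starts from zero. It takes ordinary mini-batch gradient steps, with a smaller learning rate for $(A,B)$ than for $C$. At regular intervals it adds to $\theta$ an independent draw from a fixed distribution. Most draws are tiny and isotropic. A rare draw, which we call a \emph{probe}, has constant size and touches only the last $2d$ units. Nothing in the algorithm inspects the iterates: there is no projection, model reduction, or test for accepting a step. Large draws are there for a reason, since $J$ has spurious local minima with wide basins (Example~\ref{ex:trap}).

The polynomial in Theorem~\ref{thm:informal} has a large degree, which grows with $d$ and which we have not optimized. Spectral methods have much better sample complexity. Our subject is what gradient descent can do with a model of essentially minimal size.

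\subsection{Proper learning without acquiescence}

\begin{theorem}[Informal]
With $n+2$ hidden units, the algorithm learns every system \eqref{eq:lds} with $\rho(A_\star)\le\alpha<1$ and bounded $\mathcal H_2$ norm. It returns a stable system of order $n$ with excess risk $\varepsilon$ in time $\poly(n,p,q,1/(1-\alpha),1/\varepsilon)$.
\end{theorem}

The roots of the characteristic polynomial may collide, the Hankel singular values may be arbitrarily small, and there may be any number of inputs and outputs. The authors of~\cite{HMR} also asked whether their projection step can be dropped. Our algorithm needs none, although we change their parameterization and regularize their objective.

\subsection{Correlated inputs and non-linear outputs}

Theorem~\ref{thm:informal} allows the inputs themselves to be noisy observations of a hidden linear system. The optimal predictor of the next observation is then the Kalman filter. The optimal predictor of a non-linear function of the hidden state is the Kalman filter followed by a non-linearity.

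\begin{theorem}[Informal]
Let the inputs be the observations of a stationary linear Gaussian system of order $n$. Let the target be a polynomial of degree $d$ in its hidden state or in its next observation. With $n+2d$ hidden units, the algorithm comes within $\varepsilon$ of the Bayes risk, in time polynomial in the dimensions, in $1/\varepsilon$, and in the memory and gain of the Kalman filter.
\end{theorem}

\subsection{Related work}

For white inputs and a model of the right order, the truth is the only stationary point of the risk with a minimal realization~\cite{SS,BO}. This fails for general input spectra~\cite{LSW}, and it says nothing about the non-minimal points near which gradient descent stalls. Tang, Zheng and Li~\cite{TZL} found the same obstacle in linear quadratic Gaussian control.

Besides~\cite{HMR}, the closest convergence result is that of Umenberger et al.~\cite{USPZT} for learning a Kalman filter. They avoid degenerate points with a barrier on the correlation between the filter state and the true state. They assume exact oracles and a controllable optimal filter, and their rate depends on the conditioning of the instance and of the initial filter. Our analysis lets the iterates become degenerate and shows that they do so in a usable way. Other analyses treat polynomially wide recurrent networks~\cite{AL,Wang}, or the landscape of factored autoregressive models that store the input history~\cite{Sattar}. Regression and spectral methods learn linear systems in polynomial time without training a recurrence~\cite{HSZ,OO,Lee,BLMY}. We know of no published polynomial bound for gradient descent on a recurrent model of near-minimal width that covers all stable systems, even with one input and one output.

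Several of our ingredients have precedents. For $d=1$, identity \eqref{eq:id1} is a regularized form of Wilson's gradient formulas~\cite{Wilson} and of the rank condition of Hyland and Bernstein~\cite{HB}. The link between state noise and balanced realizations goes back to Mullis and Roberts~\cite{MR}. Graded penalties are known to sort coordinates~\cite{Brockett,Bao}. Adding a pole in order to leave a degenerate point appears in~\cite{BCO}. Zheng et al.~\cite{ZSFL} randomize the redundant poles of a controller, after a model reduction step, to turn high-order saddles into strict ones. Our probes apply this idea without locating the redundant states. Reinitializing unused units~\cite{Dohare} and truncating states during training~\cite{Chahine} are used in practice. Our treatment of strict saddles follows the coupling argument of Jin et al.~\cite{Jin}.

\subsection{Proof overview}

If the data have order $n$, then $m-n$ linear combinations of the hidden units are uncorrelated with all future data. This is true for every value of the parameters. In Section~\ref{sec:prune} we compute the gradient along these combinations exactly, and deduce that $m-n$ units are disconnected at any stationary point. The graded penalty forces them to be the \emph{last} $m-n$ units at any second-order stationary point. The argument uses only the dimension of a kernel and never a least singular value. This is why no condition number of the hidden system appears.

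A probe therefore lands on idle units, where it does almost no harm. It turns them into lightly damped oscillators of random frequency. In Section~\ref{sec:probe} we show that if the network is suboptimal, then with inverse polynomial probability its error is correlated with a product of these oscillators. The readout exploits this correlation before the recurrent weights have time to move. Gradient descent then reaches a new second-order stationary point. The progress is kept, and the last units are idle again. Section~\ref{sec:learn} counts how often this can happen.

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector or of a parameter $\theta$, and for the operator norm of a matrix. The number of parameters is $\nu$, and $W=(A,B)$. The degree $d\ge1$ is a constant, and exponents hidden in $\poly(\cdot)$ may depend on it. We set $J=\infty$ when $A$ is not stable, and we take $\mu\le1$.

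\begin{assumption}\label{ass}
There is a centered stationary process $z_t=(x_t,s_t)$, $t\in\mathbb Z$, with $y_t=g(z_t)$, such that one of the following holds:
\begin{itemize}
\item[(L)] $d=1$ and $g$ is linear;
\item[(G)] the process $z$ is Gaussian and $g$ is any measurable function.
\end{itemize}
For some $\kappa\ge1$ we have $\E\|x_t\|^4\le\kappa^2$, $\E\|y_t\|^4\le\kappa^2$ and $\E\,x_tx_t^\top\succeq I/\kappa$. A sample is an independent copy of $(x_t,y_t)_{t=1}^T$.
\end{assumption}

Case (L) covers any centered stationary pair $(x,y)$ with these moment bounds, by taking $s=y$. The lower bound on $\E\,x_tx_t^\top$ concerns a single time step, so the input spectrum may vanish at some frequencies.

\begin{definition}\label{def:order}
The data have \emph{order $n$} if the block Hankel matrix $[\E\,z_jx_{-1-k}^\top]_{j,k\ge0}$ has rank at most $n$.
\end{definition}

In case (L), the quantities $f$, $J$ and $\OPT_{1,L,R}$ depend only on the covariances of $z$. In every statement about them we may therefore replace $z$ by the Gaussian process with the same covariances, and we do so without further mention.

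Let $P=\E\,h_th_t^\top$, which satisfies $P\succeq I$, and let
\[
\Omega=\{\theta: J(\theta)\le\kappa+3\}.
\]
The state noise and the penalty together keep $\Omega$ away from instability. The next two lemmas are proved in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:reg}
There is $\Gamma=\poly(m,p,q,\kappa,1/\mu)$ with $\Gamma\ge\max\{\nu,\kappa+3,1/\mu\}$ such that the following hold at every $\theta$ within distance $1/\Gamma$ of $\Omega$:
\[
\|\theta\|\le\Gamma,\qquad \|A^k\|\le\Gamma e^{-k/\Gamma},\qquad I/\Gamma\preceq\E\,\psi(h_t,x_t)\psi(h_t,x_t)^\top\preceq\Gamma I,
\]
and the first three derivatives of $f$ and of $J$ have norm at most $\Gamma$.
\end{lemma}

Given a sample, we run \eqref{eq:net} from $h_1=0$ with fresh noise. The \emph{sample gradient} is the gradient in $\theta$ of the average of $\|\hat y_t-y_t\|^2+h_t^\top\Lambda h_t$ over $T/2<t\le T$. Back-propagation computes it.

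\begin{lemma}\label{lem:grad}
There is $\Gamma_1=\poly(\Gamma)$ such that for $\theta\in\Omega$ the sample gradient has second moment at most $\Gamma_1$, and its mean is within $\Gamma_1e^{-T/\Gamma_1}$ of $\nabla J(\theta)$.
\end{lemma}

\section{Gradient descent with two learning rates}\label{sec:gd}

Let $\eta=1/(2\Gamma^2)$. Let $D$ be the diagonal matrix that equals $\gamma\in(0,1]$ on the coordinates of $W$ and $1$ on those of $C$. A \emph{run} from $\theta_0$ is a sequence
\begin{equation}\label{eq:run}
\theta_{k+1}=\theta_k-\eta D\big(\nabla J(\theta_k)+\mathrm{err}_k\big),\qquad\|\mathrm{err}_k\|\le\zeta\le1,\qquad0\le k<\ell .
\end{equation}
The errors are arbitrary. A step from $\theta_k\in\Omega$ has length at most $1/\Gamma$. Write $\|v\|_D^2=v^\top Dv$. Taylor's formula, Lemma~\ref{lem:reg} and $\eta\Gamma\le1$ give
\begin{equation}\label{eq:descent}
J(\theta_{k+1})\le J(\theta_k)-\tfrac\eta2\|\nabla J(\theta_k)\|_D^2+\tfrac\eta2\zeta^2 .
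\end{equation}
In particular, a run stays in $\Omega$ if $J(\theta_0)+\eta\ell\zeta^2/2\le\kappa+3$.

\begin{definition}
A point $\theta\in\Omega$ is \emph{$\tau$-settled} if $\|\nabla J(\theta)\|\le\tau$ and $\nabla^2J(\theta)\succeq-\tau I$.
\end{definition}

At a point that is not settled, a small perturbation leads to progress. We need a version of this known fact in which the progress depends only logarithmically on the size $r$ of the perturbation. The proof is in Appendix~\ref{app:opt}.

\begin{proposition}\label{prop:escape}
Let $\tau,r\in(0,1]$ and $\vartheta=\sqrt{\gamma/(2\nu)}$. Let $\ell\ge1/\eta$ satisfy $(1+\eta\gamma\tau)^\ell>2/(\vartheta r\sqrt\gamma)$, and put
\[
\varrho=\frac{\vartheta}{8\Gamma\eta\ell},\qquad\Delta=\min\Big\{\frac{\eta\gamma\tau^2}8,\ \frac{\varrho^2}{8\eta\ell^2}\Big\}.
\]
Assume $r\le\min\{\varrho/4,\tau/(2\Gamma)\}$ and $\eta\ell\zeta\le\vartheta r/4$. Let $J(\theta)\le\kappa+2$, and let $\omega$ be uniform on the sphere of radius $r$.
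\begin{itemize}
\item[(a)] Every run from $\theta+\omega$ stays in $\Omega$ and ends with $J\le J(\theta)+2\Gamma r$.
\item[(b)] If $\theta$ is not $\tau$-settled, then with probability at least $1/(4\nu)$ over $\omega$, every run from $\theta+\omega$ ends with $J\le J(\theta)+2\Gamma r-\Delta$.
\end{itemize}
\end{proposition}

The two learning rates ensure that a gain available to the readout is collected in time.

\begin{proposition}\label{prop:readout}
Let $G\in(0,1]$, $\ell_0=\lceil16\Gamma^2/(\eta G)\rceil$ and $\gamma=G/\ell_0$. Assume $\ell\ge\ell_0$, $\zeta\le G/(3\Gamma)$ and $\eta\ell\zeta^2\le1$. Suppose that $\theta_0=(W_0,C_0)$ has $J(\theta_0)\le J_0\le\kappa+5/2$, and that $J(W_0,C')\le J_0-3G$ for some $C'$. Then every run from $\theta_0$ ends with $J\le J_0-G+\eta\ell\zeta^2/2$.
\end{proposition}

\begin{proof}
The run stays in $\Omega$, and $(W_0,C')\in\Omega$. For $k\le\ell_0$ we have $\|W_k-W_0\|\le2\Gamma\eta\gamma\ell_0=G/\Gamma$, so $J(W_k,C')\le J_0-2G$. The function $J$ is convex in $C$, and $\|C_k-C'\|_F\le2\Gamma$. Hence $\|\nabla_CJ(\theta_k)\|_F\ge G/(2\Gamma)$ as long as $J(\theta_k)>J_0-G$. By \eqref{eq:descent}, each such step lowers $J$ by at least $\eta G^2/(16\Gamma^2)$. So $J(\theta_k)\le J_0-G$ for some $k\le\ell_0$, and \eqref{eq:descent} bounds the later increase.
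\end{proof}

\section{Settled networks have order $n$}\label{sec:prune}

Throughout this section the data have order $n<m$. Let $\bar\theta$ be obtained from $\theta$ by setting to zero every weight that involves one of the units $n+1,\dots,m$. These weights are their rows in $A$ and $B$, their columns in $A$, and the coefficients of all monomials that contain them. The network $\bar\theta$ is in effect a network with $n$ units.

\begin{lemma}\label{lem:prune}
There is a constant $c=c(d)$ such that if $\tau\le\Gamma^{-c}$ and $\theta$ is $\tau$-settled, then $\|\theta-\bar\theta\|\le\Gamma^c\sqrt\tau$.
\end{lemma}

\subsection{Three identities}

Fix $\theta\in\Omega$, and let $e=\hat y_t-y_t$, viewed as a function of $(h_t,z_t)$. Define
\[
X_j=\E\,h_tz_{t+j}^\top,\qquad\mathcal V=\{v\in\R^m:\ v^\top X_j=0\text{ for all }j\ge0\}.
\]
We have $X_j^\top v=\sum_{k\ge0}\E[z_jx_{-1-k}^\top]\,(A^kB)^\top v$. Thus the sequence $(X_j^\top v)_j$ lies in the column span of the Hankel matrix of Definition~\ref{def:order}; this span is finite-dimensional and so closed under pointwise limits. It follows that
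\begin{equation}\label{eq:dim}
\dim\mathcal V\ge m-n .
\end{equation}

Let $\partial_i$ denote differentiation in the $i$-th coordinate of $h_t$, and $\partial_u$ differentiation in the direction $u\in\R^m$. Put $M=\frac12\E\nabla_h^2\|e\|^2=M'+M''$, where
\[
M'_{ij}=\E\,(\partial_i\hat y_t)^\top\partial_j\hat y_t,\qquad M''_{ij}=\E\,e^\top\partial_i\partial_j\hat y_t .
\]
The matrix $M'$ is positive semidefinite, and $M''=0$ when $d=1$. Let $Q=\sum_{k\ge0}(A^k)^\top(M+\Lambda)A^k$, so that
\begin{equation}\label{eq:Q}
Q-\Lambda=A^\top QA+M .
\end{equation}
For an invertible matrix $U$, let $U\cdot\theta$ be the network with matrices $UAU^{-1}$ and $UB$ and with readout $(h,x)\mapsto C\psi(U^{-1}h,x)$.

\begin{lemma}\label{lem:ids}
Let $v\in\mathcal V$ and $u=Pv$. Let $Z$ be any $m\times m$ matrix, and let $\dot\theta$ be the derivative of $(I+sZ)\cdot\theta$ at $s=0$. Then
\begin{align}
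(\nabla_AJ)\,v&=2QAu,\label{eq:id1}\\
u^\top M'u&=\E\,e^\top\big((v^\top h_t)\,\partial_u\hat y_t-\partial_u^2\hat y_t\big),\label{eq:id2}\\
\inner{\nabla J,\dot\theta}&=2\inner{Z,\Lambda P-Q}.\label{eq:id3}
\end{align}
\end{lemma}

\begin{proof}
Allow the state noise to have a general covariance $N\succ0$, and write $J(\theta;N)$. Let $X=\E\,h_tx_t^\top$, which is a block of $X_0$. Stationarity gives
\begin{align}
X_j&=AX_{j+1}+B\,\E\,x_0z_{j+1}^\top\qquad(j\ge0),\label{eq:X}\\
P&=APA^\top+AXB^\top+BX^\top A^\top+B\,\E[x_0x_0^\top]B^\top+N.\label{eq:P}
\end{align}
Since $A$ is stable, \eqref{eq:X} has a unique bounded solution. Given $z_t$, the vector $h_t$ is Gaussian, and $\|e\|^2$ is a polynomial in it. Varying $P$ with $X_0$ and $C$ fixed changes only the conditional covariance. By the heat equation, the derivative of $J$ is then $\tr((M+\Lambda)\dot P)$. If $\dot P=A\dot PA^\top+S$, this equals $\tr(QS)$.

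Replace $A$ by $A+sav^\top$ with $a\in\R^m$. Because $v^\top X_j=0$, the same sequence $(X_j)$ still solves \eqref{eq:X}. Differentiating \eqref{eq:P} at $s=0$ gives $S=a(Au)^\top+(Au)a^\top$. So $a^\top(\nabla_AJ)v=2a^\top QAu$ for all $a$, which is \eqref{eq:id1}.

The Gaussian variable $v^\top h_t$ has covariance $u$ with $h_t$ and is independent of $z_t$. Integration by parts in this variable gives $\E[(v^\top h_t)F]=\E[\partial_uF]$ for $F=e^\top\partial_u\hat y_t$. Since $\partial_ue=\partial_u\hat y_t$, this is \eqref{eq:id2}.

Finally, the network $U\cdot\theta$ with noise $U\xi_t$ has state $Uh_t$ and the same output as $\theta$. Hence
\begin{equation}\label{eq:gauge}
J(U\cdot\theta;UU^\top)=f(\theta)+\tr(\Lambda UPU^\top).
\end{equation}
A change of $N$ leaves \eqref{eq:X} unchanged and has $S=\dot N$. Differentiating \eqref{eq:gauge} along $U=I+sZ$ therefore gives $\inner{\nabla J,\dot\theta}+2\inner{Z,Q}=2\inner{Z,\Lambda P}$.
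\end{proof}

\subsection{Proof of Lemma~\ref{lem:prune}}

We write $a\lesssim b$ for $a\le\Gamma^{O(1)}b$. Recall that $1/\mu\le\Gamma$.

\paragraph{Step 1: $Q-\Lambda$ is small on a subspace of dimension $m-n$.}
Let $\phi=\tilde C\psi(h_t,x_t)$ be any polynomial map of degree at most $d$. Then
\begin{equation}\label{eq:orth}
|\E\,e^\top\phi|=\tfrac12|\inner{\nabla_CJ,\tilde C}|\le\tau\|\tilde C\|_F .
\end{equation}
In particular $\|M''\|\lesssim\tau$. For $c$ large enough this gives $M+\Lambda\succeq(\mu/2)I$, and so $Q\succeq(\mu/2)I$. Lemma~\ref{lem:reg} gives $\|Q\|\lesssim1$.

Let $u=Pv$ be a unit vector with $v\in\mathcal V$. Then $\|v\|\le1$, and \eqref{eq:id1} gives $\|Au\|\le\tau/\mu$. The polynomial in parentheses in \eqref{eq:id2} has degree at most $d$, so \eqref{eq:orth} gives $u^\top M'u\lesssim\tau$. By \eqref{eq:Q},
\begin{equation}\label{eq:small}
u^\top(Q-\Lambda)u\lesssim\tau\qquad\text{for all unit vectors }u\in P\mathcal V .
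\end{equation}

\paragraph{Step 2: some $m-n$ units carry only noise.}
Identity \eqref{eq:id3} gives $\|\Lambda P-Q\|\lesssim\tau$. As $Q$ is symmetric, $\|\Lambda P-P\Lambda\|\lesssim\tau$. The diagonal entries of $\Lambda$ differ by at least $\mu$, so $|P_{ij}|\lesssim\tau$ for $i\ne j$. Therefore
\begin{equation}\label{eq:diag}
\big\|Q-\Lambda-\diag\big(\Lambda_{ii}(P_{ii}-1)\big)\big\|\lesssim\tau .
\end{equation}
By \eqref{eq:dim}, \eqref{eq:small} and the Courant--Fischer theorem, at least $m-n$ indices $i$ have $P_{ii}-1\lesssim\tau$. One of them satisfies $i\le n+1$.

\paragraph{Step 3: these are the last units.}
Let $j>i$, and let $U_s$ be the rotation by angle $s$ in the coordinates $i,j$. Then $U_sU_s^\top=I$, so \eqref{eq:gauge} gives
\[
\frac{d^2}{ds^2}\Big|_{s=0}J(U_s\cdot\theta)=-2(\Lambda_{jj}-\Lambda_{ii})(P_{jj}-P_{ii}).
\]
The left side equals $\dot\theta^\top\nabla^2J\,\dot\theta+\inner{\nabla J,\ddot\theta}\ge-\tau(\|\dot\theta\|^2+\|\ddot\theta\|)$, and $\|\dot\theta\|,\|\ddot\theta\|\lesssim1$. Hence $P_{jj}-P_{ii}\lesssim\tau$. We conclude that $P_{jj}-1\lesssim\tau$ for every $j>n$.

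\paragraph{Step 4: their weights are small.}
Fix $j>n$. The number $P_{jj}-1$ is the second moment of the $j$-th coordinate of $Ah_t+Bx_t$. By the bound $\E\psi\psi^\top\succeq I/\Gamma$, the $j$-th rows of $A$ and $B$ have squared norm $\lesssim\tau$. By \eqref{eq:Q} and \eqref{eq:diag},
\[
(A^\top QA)_{jj}+\E\|\partial_j\hat y_t\|^2\lesssim\tau .
\]
The first term controls the $j$-th column of $A$, because $Q\succeq(\mu/2)I$. The second controls the coefficients of $\partial_j\hat y_t$, again because $\E\psi\psi^\top\succeq I/\Gamma$. These are positive integer multiples of the coefficients of the monomials that contain unit $j$. Summing over $j$ gives $\|\theta-\bar\theta\|^2\lesssim\tau$. \qed

\section{Probing the error in the frequency domain}\label{sec:probe}

A settled network is small, but it need not be accurate.

\begin{example}\label{ex:trap}
Let $d=1$, let $x_t$ be scalar white noise of variance one, and let $y_t=x_{t-n}$. Write $\hat y_t=c^\top h_t+c_1x_t+c_0$. Then
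\[
J(\theta)-J(0)\ge c_0^2+c_1^2+\|c\|^2+\mu\big(\|A\|_F^2+\|B\|^2\big)-2c^\top A^{n-1}B .
\]
If $\|A\|\le1/2$ and $\mu\ge4^{2-n}$, then $2|c^\top A^{n-1}B|\le(\|c\|^2+\mu\|B\|^2)/2$. So $\theta=0$ is the unique minimizer of $J$ on the whole region $\|A\|\le1/2$. Its risk is $1$, while $\OPT_{1,n,1}=0$.
\end{example}

\begin{definition}[Probe]\label{def:probe}
Split the last $2d$ units into $d$ pairs, and let $\lambda=1-1/(2L)$. For each pair $i$, independently draw a uniform angle $\varphi_i$ and a uniform index $a_i\in\{1,\dots,q\}$. A \emph{probe} $\omega$ has two kinds of non-zero entries. The $2\times2$ diagonal block of $A$ belonging to pair $i$ is $\lambda$ times the rotation by $\varphi_i$. The entry of $B$ from input $a_i$ to the first unit of pair $i$ is $1$.
\end{definition}

Let $L,R\ge1$ and $\varepsilon\in(0,1)$, and define
\begin{equation}\label{eq:consts}
\begin{gathered}
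w_0=\frac{\varepsilon}{2^{d+2}R\,(q(L+1)+1)^{d/2}},\qquad V=\big(8dL^2(\kappa+2)\big)^d,\\
G=\frac{w_0^2}{24V},\qquad\pi_0=\frac{w_0}{2q^d\sqrt{(\kappa+3)V}} .
\end{gathered}
\end{equation}
A probe will gain $G$ with probability $\pi_0$. Neither number depends on $\mu$ or $\tau$, whereas the cost of a probe can be made as small as we like through these two parameters.

\begin{lemma}\label{lem:probe}
Let $m\ge n+2d$. Let $\tau\le\Gamma^{-c}$ and $\beta=\Gamma^c\sqrt\tau$, with $c$ as in Lemma~\ref{lem:prune}. Assume
\[
\Gamma(\tau+\Gamma\beta)\le\varepsilon/4,\qquad\sigma:=4\mu mdL^2(\kappa+2)+2\Gamma\beta\le1/2 .
\]
Let $\theta$ be $\tau$-settled with $J(\theta)\le\kappa+2$. Let $\omega$ be a probe, and write $\theta+\omega=(W_0,C)$.
\begin{itemize}
\item[(a)] Always $J(\theta+\omega)\le J(\theta)+\sigma$.
\item[(b)] If $f(\bar\theta)>\OPT_{d,L,R}+\varepsilon$, then with probability at least $\pi_0$ there is $C'$ with $J(W_0,C')\le J(\theta)+\sigma-3G$.
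\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:prune}, $\|\theta-\bar\theta\|\le\beta\le1/\Gamma$. So $\bar\theta$ is stable, $J(\bar\theta)\le J(\theta)+\Gamma\beta$, and $\|\nabla J(\bar\theta)\|\le\tau+\Gamma\beta$.

The network $\bar\theta+\omega$ has the same first $n$ units and the same error $e$ as $\bar\theta$. Regard the state of its $i$-th pair as a complex number. It equals
\[
o^{(i)}_t=\sum_{k\ge1}(\lambda e^{\iu\varphi_i})^{k-1}\big(x_{t-k,a_i}+\xi^{(i)}_{t-k}\big),
\]
where $\xi^{(i)}$ is the noise of the pair. Thus $\E|o_t^{(i)}|^2\le4L^2(\kappa+2)$. The probe changes only the penalty, so
\begin{equation}\label{eq:cost}
J(\bar\theta+\omega)\le J(\theta)+\sigma-\Gamma\beta .
\end{equation}
In particular $\bar\theta+\omega\in\Omega$. Moving to $\theta+\omega$ costs at most $\Gamma\beta$, which proves (a).

For (b), let $\hat y_t$ be the output of $\bar\theta$, and let $y_t^\circ$ be a predictor that attains $\OPT=\OPT_{d,L,R}$. Then
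\[
\E\,e^\top(\hat y_t-y^\circ_t)=f(\bar\theta)+\E\,e^\top(y_t-y_t^\circ)\ge\tfrac12\big(f(\bar\theta)-\OPT\big)>\varepsilon/2 .
\]
As in \eqref{eq:orth}, $|\E\,e^\top\hat y_t|\le\Gamma(\tau+\Gamma\beta)\le\varepsilon/4$. So $|\E\,e^\top y_t^\circ|\ge\varepsilon/4$. There are at most $(q(L+1)+1)^d$ monomials of degree at most $d$ in $(x_t,\dots,x_{t-L})$. By Cauchy--Schwarz one of them, $\chi$, satisfies $\|\E[e\chi]\|\ge2^dw_0$. Write
\[
\chi=\chi_0(x_t)\prod_{i=1}^jx_{t-l_i,b_i},\qquad1\le l_i\le L,\qquad\deg\chi_0+j\le d .
\]

With probability at least $q^{-d}$ we have $a_i=b_i$ for all $i\le j$. Condition on this event, and consider the feature $F=\chi_0(x_t)\prod_{i\le j}o_t^{(i)}$. The noises $\xi^{(i)}$ are centered and independent of each other, of $e$ and of $x$. Hence
\[
w(\varphi):=\E[eF]=\sum_{k_1,\dots,k_j\ge1}\ \prod_{i\le j}(\lambda e^{\iu\varphi_i})^{k_i-1}\ \E\Big[e\,\chi_0(x_t)\prod_{i\le j}x_{t-k_i,b_i}\Big].
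\]
This is an absolutely convergent Fourier series in the angles. Since $\lambda^{L-1}\ge1/2$, the coefficient with $k_i=l_i$ has norm at least $w_0$. So the average of $\|w(\varphi)\|$ over the angles is at least $w_0$.

A centered real or complex Gaussian variable has $L^{2d}$ norm at most $\sqrt{2d}$ times its $L^2$ norm. H\"older's inequality then gives $\E|F|^2\le V$, and so $\|w(\varphi)\|\le\sqrt{(\kappa+3)V}$ for all angles. It follows that $\|w(\varphi)\|\ge w_0/2$ with conditional probability at least $q^d\pi_0$.

In that case the real or the imaginary part $F'$ of $F$ has $\|\E[eF']\|^2\ge w_0^2/8$. It is a polynomial of degree at most $d$ in the state and the current input of $\bar\theta+\omega$. Subtracting $\E[eF']\,F'/\E[F'^2]$ from the readout lowers $J$ by at least $w_0^2/(8V)=3G$. Call the new readout $C'$. The new point lies in $\Omega$, and replacing its recurrent weights by $W_0$ costs at most $\Gamma\beta$. With \eqref{eq:cost}, this proves (b).
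\end{proof}

\section{Learning processes of finite order}\label{sec:learn}

\begin{theorem}\label{thm:main}
Fix $d\ge1$. Suppose that the data satisfy Assumption~\ref{ass} and have order $n$. Let $m\ge n+2d$, $L,R\ge1$ and $\varepsilon,\delta\in(0,1)$. The parameters of Algorithm~\ref{alg} can be chosen as functions of $(d,m,p,q,\kappa,L,R,\varepsilon,\delta)$ alone so that the following holds. The number of samples, their length and the number of arithmetic operations are $\poly(m,p,q,\kappa,L,R,1/\varepsilon,1/\delta)$. With probability at least $1-\delta$, all iterates are stable, the output $\theta$ and its truncation $\bar\theta$ are stable, and
\[
\|\theta-\bar\theta\|\le\varepsilon,\qquad\max\{f(\theta),f(\bar\theta)\}\le\OPT_{d,L,R}+\varepsilon .
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{Perturbed stochastic gradient descent}\label{alg}
Set $\theta=0$. \textbf{For} rounds $i=1,\dots,K$:
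\begin{enumerate}
\item Record $\theta^{(i)}=\theta$.
\item Draw $\omega$ independently of everything else. With probability $\pi_1$ it is a probe, and otherwise it is uniform on the sphere of radius $r$. Set $\theta\leftarrow\theta+\omega$.
\item Repeat $\ell$ times: let $\hat g$ be the average sample gradient of $b$ fresh samples of length $T$, and set $\theta\leftarrow\theta-\eta D\hat g$.
\end{enumerate}
\textbf{Return} $\theta^{(i)}$ for a uniformly random $i\in\{1,\dots,K\}$.
\end{algorithm}

The algorithm needs only an upper bound on $n$, since it switches off surplus units by itself.

\begin{proof}
We prove the theorem with $2\varepsilon$ and $5\delta$ in place of $\varepsilon$ and $\delta$.

\paragraph{Parameters.} We choose them in the following order.
\begin{enumerate}
\item Take $G$ and $\pi_0$ from \eqref{eq:consts}, and let $K_0=(\kappa+3)/(G\pi_0\delta)$. This will be the expected number of probes.
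\item Choose $\mu\le1/m^2$ with $4\mu mdL^2(\kappa+2)\le\delta/(4K_0)$. This fixes $\Gamma$ and $\eta$. Take $\ell_0$ and $\gamma$ from Proposition~\ref{prop:readout}.
\item Choose $\tau$ so that the hypotheses of Lemma~\ref{lem:probe} hold with $\sigma\le\delta/(2K_0)$.
\item For given $r$, let $\ell\ge\ell_0$ be the least integer allowed by Proposition~\ref{prop:escape}, with the resulting $\varrho$ and $\Delta$. Put
\[
K=\Big\lceil\frac{8\nu(\kappa+2)K_0}{\Delta\delta}\Big\rceil,\qquad\pi_1=\frac{K_0}K\le\frac12 .
\]
Each of $\ell$, $1/\varrho$ and $K$ is at most a polynomial in the earlier quantities times $\log^4(2/r)$. So some inverse polynomial $r$ satisfies $r\le\min\{\varrho/4,\ \tau/(2\Gamma),\ 1/(4\Gamma K)\}$.
\item Let $\zeta=\min\{G/(3\Gamma),\ \vartheta r/(4\eta\ell)\}$. Then $\eta\ell\zeta^2\le r$.
\item Choose $T$ with $\Gamma_1e^{-T/\Gamma_1}\le\zeta/2$, and let $b=\lceil4\Gamma_1K\ell/(\zeta^2\delta)\rceil$.
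\end{enumerate}
All of these quantities and their inverses are polynomially bounded.

\paragraph{Gradient errors.}
By Lemma~\ref{lem:grad} and Chebyshev's inequality, an estimate $\hat g$ taken at a point of $\Omega$ has error above $\zeta$ with probability at most $\delta/(K\ell)$. We analyze the process in which each such estimate is replaced by the true gradient. It agrees with the algorithm with probability at least $1-\delta$.

\paragraph{The budget.}
Call round $i$ \emph{unsettled} if $\theta^{(i)}$ is not $\tau$-settled. Call it \emph{stuck} if $\theta^{(i)}$ is $\tau$-settled and $f(\bar\theta^{(i)})>\OPT_{d,L,R}+\varepsilon$. Let $i_*$ be the first round that draws a probe and either is unsettled or brings the number of probes above $K_0/\delta$. Put $i_*=\infty$ if there is none.

Initially $J(0)\le\kappa+1$. Consider a round before $i_*$ that starts with $J\le\kappa+2$. By Proposition~\ref{prop:escape}(a), Lemma~\ref{lem:probe}(a) and \eqref{eq:descent}, it stays in $\Omega$. It raises $J$ by at most $2\Gamma r$, plus $\sigma$ if it draws a probe. These allowances sum to at most $2\Gamma rK+\sigma K_0/\delta\le1$. By induction, $J(\theta^{(i)})\le\kappa+2$ for all $i\le\min\{i_*,K\}$. Since $J\ge0$, the amounts by which these rounds fall below their allowances sum to at most $\kappa+2$.

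\paragraph{Counting rounds.}
Let $N_{\rm u}$ and $N_{\rm s}$ be the numbers of unsettled and of stuck rounds $i\le\min\{i_*,K\}$. Whether round $i$ is counted is determined before its perturbation is drawn.

By Proposition~\ref{prop:escape}(b), an unsettled round has conditional probability at least $(1-\pi_1)/(4\nu)\ge1/(8\nu)$ of drawing a small perturbation that gains $\Delta$. This can happen at most $(\kappa+2)/\Delta$ times. Hence
\[
\E N_{\rm u}\le8\nu(\kappa+2)/\Delta\le\delta/\pi_1\le\delta K .
\]
By Lemma~\ref{lem:probe}(b), a stuck round has conditional probability at least $\pi_1\pi_0$ of drawing a probe to which Proposition~\ref{prop:readout} applies, with $J_0=J(\theta^{(i)})+\sigma$. Such a round gains $G$. This can happen at most $(\kappa+2)/G$ times before $i_*$, and once at $i_*$. Hence
\[
\E N_{\rm s}\le\frac{\kappa+3}{G\pi_0\pi_1}=\delta K .
\]

A counted unsettled round draws a probe with total probability at most $\pi_1\E N_{\rm u}\le\delta$. By Markov's inequality, more than $K_0/\delta$ probes are drawn with probability at most $\delta$. So $i_*=\infty$ except with probability $2\delta$. The returned round is counted in $N_{\rm u}$ or $N_{\rm s}$ with probability at most $2\delta$.

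Outside these events, the output $\theta$ is $\tau$-settled and $f(\bar\theta)\le\OPT_{d,L,R}+\varepsilon$. Lemma~\ref{lem:prune} gives $\|\theta-\bar\theta\|\le\beta\le\varepsilon/\Gamma$. By Lemma~\ref{lem:reg}, $\bar\theta$ is stable and $f(\theta)\le f(\bar\theta)+\varepsilon$.
\end{proof}

\section{Linear systems, Kalman filters and Wiener models}

\subsection{All stable linear systems}

\begin{corollary}\label{cor:lds}
Consider a system \eqref{eq:lds} of order $n$ with $\rho(A_\star)\le\alpha<1$ and $\|D_\star\|_F^2+\sum_k\|C_\star A_\star^kB_\star\|_F^2\le1$. Let the inputs and the noise be independent, centered i.i.d.\ sequences whose norms have fourth moment at most $\kappa^2$, with $\E\,x_tx_t^\top=I$. Each sample may start from its own unknown initial state $h$, subject to $\sum_k\|C_\star A_\star^kh\|^2\le\kappa$. Then Algorithm~\ref{alg} with $d=1$ and $m=n+2$ yields, with probability at least $1-\delta$, a stable system $(\hat A,\hat B,\hat C,\hat D)$ with $n$ states and
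\[
\|\hat D-D_\star\|_F^2+\sum_{k\ge0}\|\hat C\hat A^k\hat B-C_\star A_\star^kB_\star\|_F^2\le\varepsilon .
\]
It uses $\poly(n,p,q,\kappa,1/(1-\alpha),1/\varepsilon,1/\delta)$ time and samples.
\end{corollary}

The left side bounds the excess population risk of~\cite{HMR} for every sequence length. Powers of $A_\star$ can be exponentially large before they decay, so we first bound the memory in suitable coordinates.

\begin{lemma}\label{lem:memory}
If $A\in\R^{n\times n}$ has $\|A\|\le1$ and $\rho(A)\le\alpha<1$, then $\|A^k\|^2\le\frac{2n}{(1-\alpha)(k+1)}$.
\end{lemma}

\begin{proof}
For complex $z$ with $|z|=1$, let
\[
S(z)=(I-zA)^{-1}(I-AA^\top)(I-\bar zA^\top)^{-1}=(I-zA)^{-1}+(I-\bar zA^\top)^{-1}-I .
\]
The first expression shows that $S(z)\succeq0$. The second shows that its $k$-th Fourier coefficient is $A^k$ for $k\ge0$. It also gives $\tr S(z)=\sum_i(1-|\lambda_i|^2)/|1-z\lambda_i|^2\le2n/(1-\alpha)$, where the $\lambda_i$ are the eigenvalues of $A$. For a unit vector $v$, Parseval's identity with normalized measure on the circle gives
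\[
\sum_{k\ge0}\|A^kv\|^2\le\int\|S(z)v\|^2\le\frac{2n}{1-\alpha}\int v^\top S(z)v=\frac{2n}{1-\alpha}.
\]
The terms on the left are non-increasing in $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lds}]
The stationary version of the process satisfies case (L) of Assumption~\ref{ass}, with $\kappa$ replaced by $O(\kappa)$. The non-zero blocks of its Hankel matrix are $C_\star A_\star^{j+k}B_\star$, so it has order $n$. Pass to the controllable part of the system, in coordinates where its controllability Gramian is the identity. Then $\|A_\star\|\le1$ and $\|C_\star\|_F\le1$. By Lemma~\ref{lem:memory},
\[
\sum_{k\ge L}\|C_\star A_\star^kB_\star\|_F^2=\|C_\star A_\star^L\|_F^2\le\varepsilon/2\qquad\text{for }L=\Big\lceil\frac{4n}{(1-\alpha)\varepsilon}\Big\rceil .
\]
So $\OPT_{1,L,1}$ exceeds the noise variance by at most $\varepsilon/2$. Apply Theorem~\ref{thm:main} with accuracy $\varepsilon/2$. Keep the first $n$ units of $\bar\theta$, and drop the state noise and the output bias. This does not increase the risk. The excess risk of the resulting system is the left side of the claim.

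It remains to account for the initial states. Lemma~\ref{lem:memory} shows that $\|A_\star^k\|$ halves every $\lceil8n/(1-\alpha)\rceil$ steps in the coordinates above. The same holds for the observable part, in coordinates where its observability Gramian is the identity. Hence for $t>T/2$ the observed $y_t$ differs from its stationary version by at most $\poly\cdot\,e^{-T/\poly}$ in $L^2$, and it has fourth moment $O(\kappa^2)$. The sample gradient is affine in the $y_t$. So Lemma~\ref{lem:grad} still holds, with $\Gamma_1$ polynomial in $n/(1-\alpha)$ as well. The proof of Theorem~\ref{thm:main} uses the samples only through that lemma and their independence.
\end{proof}

\subsection{Optimal filtering}

Consider a centered stationary Gaussian system with $n$ states,
\[
h^\star_{t+1}=A_\star h^\star_t+w_t,\qquad x_t=C_\star h_t^\star+v_t .
\]
The pair $(w_t,v_t)$ is independent of $h_t^\star$ and of the past, and its two components may be correlated. Let $s_t$ be either $h_t^\star$ or $x_{t+1}$. Its Kalman estimate is $\hat s_t=\E[s_t\mid x_t,x_{t-1},\dots]$.

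\begin{corollary}\label{cor:kalman}
Suppose that $\hat s_t=\sum_{k\ge0}F_kx_{t-k}$ with $\|F_k\|_F\le R_0\alpha^k$, where $R_0\ge1$ and $\alpha<1$. Let $y_t=g(s_t)$, where $g$ is a polynomial map of degree at most $d$ with coefficient norm at most $R_0$. Assume the moment bounds of Assumption~\ref{ass}, and $\E\|s_t\|^2\le\kappa$. Then Algorithm~\ref{alg} with $m=n+2d$ yields, with probability at least $1-\delta$, a network with $n$ units whose risk is within $\varepsilon$ of that of the best measurable function of $(x_t,x_{t-1},\dots)$. It uses $\poly(n,p,q,\kappa,R_0,1/(1-\alpha),1/\varepsilon,1/\delta)$ time and samples.
\end{corollary}

\begin{proof}
For $j\ge0$, the vector $z_j=(x_j,s_j)$ is a linear function of $h_0^\star$ and of noise that is independent of $x_{-1},x_{-2},\dots$. So the Hankel matrix factors through $\R^n$, and the data have order $n$.

The error $s_t-\hat s_t$ is Gaussian and independent of $(x_t,x_{t-1},\dots)$. The Bayes predictor is therefore $\tilde g(\hat s_t)$, where $\tilde g(a)=\E\,g(a+s_t-\hat s_t)$. This is a polynomial of degree at most $d$ with polynomially bounded coefficients. Truncating $\hat s_t$ after lag $L$ changes it by at most $\sqrt\kappa R_0\alpha^L/(1-\alpha)$ in $L^2$. By H\"older's inequality and the comparability of Gaussian moments, it changes $\tilde g(\hat s_t)$ by at most $\poly\cdot\,\alpha^L$ in $L^2$. So $\OPT_{d,L,R}$ is within $\varepsilon/2$ of the Bayes risk for polynomially bounded $L$ and $R$. Apply Theorem~\ref{thm:main}.
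\end{proof}

With $s_t=x_{t+1}$ and $g$ the identity, this is learning a Kalman filter by next-step prediction from the observations alone. With $C_\star=0$ and $w_t=B_\star x_t$, it is learning a Wiener system from Gaussian inputs.

\appendix

\section{Background on optimization}\label{app:opt}

\begin{proof}[Proof of Proposition~\ref{prop:escape}]
The perturbation raises $J$ by at most $\Gamma r$. The error terms in \eqref{eq:descent} sum to $\eta\ell\zeta^2/2\le\Gamma r$. Since $2\Gamma r\le1$, part (a) follows. For (b), it suffices to find one step of the run with $\frac\eta2\|\nabla J(\theta_k)\|_D^2\ge\Delta$.

If $\|\nabla J(\theta)\|>\tau$, then $\|\nabla J(\theta+\omega)\|\ge\tau/2$, and the first step will do.

Otherwise $\nabla^2J(\theta)$ has an eigenvalue below $-\tau$. Then the least eigenvalue of $H=D^{1/2}\nabla^2J(\theta)D^{1/2}$ is below $-\gamma\tau$. Let $v$ be a corresponding unit eigenvector. Put $a=\|I-\eta H\|$, so that $(I-\eta H)v=av$ and $a\ge1+\eta\gamma\tau$.

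For any unit vector $u$, the variable $\inner{\omega,u}^2$ has mean $r^2/\nu$ and is at most $r^2$. It is therefore at least $r^2/(2\nu)$ with probability at least $1/(2\nu)$. Since $\|D^{-1/2}v\|\ge1$, the event
\[
|\inner{\omega,D^{-1/2}v}|\ge r/\sqrt{2\nu}
\]
has probability at least $1/(2\nu)$. It is symmetric under $\omega\mapsto-\omega$.

Fix $\omega$ in this event. Suppose that some run $(\theta_k)$ from $\theta+\omega$ and some run $(\theta_k')$ from $\theta-\omega$ both stay within distance $\varrho$ of $\theta$. Let $u_k=D^{-1/2}(\theta_k-\theta_k')$. Then $2r\le\|u_0\|\le2r/\sqrt\gamma$, and $|\inner{u_0,v}|\ge\vartheta\|u_0\|$. As $\varrho\le1/\Gamma$, the bound on the third derivative gives
\[
\|u_{k+1}-(I-\eta H)u_k\|\le\eta\big(\Gamma\varrho\|u_k\|+2\zeta\big).
\]
We claim that $\|u_k-(I-\eta H)^ku_0\|\le\frac\vartheta2a^k\|u_0\|$ for all $k\le\ell$. If this holds for all $j<k$, then $\|u_j\|\le2a^j\|u_0\|$ for those $j$. Summing the errors gives
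\[
\|u_k-(I-\eta H)^ku_0\|\le\eta\ell a^k\big(2\Gamma\varrho\|u_0\|+2\zeta\big)\le a^k\Big(\frac\vartheta4\|u_0\|+\frac{\vartheta r}2\Big)\le\frac\vartheta2a^k\|u_0\|,
\]
which proves the claim. Taking the inner product with $v$ gives $\|u_\ell\|\ge\vartheta ra^\ell>2/\sqrt\gamma$. This contradicts $\|u_\ell\|\le2\varrho/\sqrt\gamma$.

So for at least one of the two signs, every run leaves the ball of radius $\varrho$ around $\theta$. This happens with probability at least $1/(4\nu)$. Such a run has $\eta\sum_{k<\ell}\|D\nabla J(\theta_k)\|\ge\varrho-r-\eta\ell\zeta\ge\varrho/2$. Hence some step has $\|\nabla J(\theta_k)\|_D\ge\varrho/(2\eta\ell)$, as required.
\end{proof}

\section{Regularity of the objective}\label{app:reg}

In this appendix, $\poly$ stands for $\poly(m,p,q,\kappa,1/\mu)$.

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $\theta\in\Omega$ and $a=(\kappa+3)/\mu$. The penalty gives $\tr P\le a$. The noise alone contributes $P_0=\sum_kA^k(A^k)^\top$ to $P$, so $I\preceq P_0\preceq aI$. Also $AP_0A^\top=P_0-I\preceq(1-1/a)P_0$. Hence
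\[
\|P_0^{-1/2}AP_0^{1/2}\|\le1-1/(2a).
\]
Changing $A$ by at most $a^{-3/2}/4$ changes this norm by at most $1/(4a)$. All such matrices therefore satisfy $\|A^k\|\le\sqrt a\,e^{-k/(4a)}$. The relation $Bx_t=h_{t+1}-Ah_t-\xi_t$ and the bound $\E\,x_tx_t^\top\succeq I/\kappa$ give $\|B\|_F\le\poly$.

Now consider any point within distance $a^{-3/2}/4$ of $\Omega$. The state
\begin{equation}\label{eq:series}
h_t=\sum_{k\ge0}A^k(Bx_{t-1-k}+\xi_{t-1-k})
\end{equation}
and its first three derivatives in $\theta$ are linear filters of $(x,\xi)$. Their $k$-th coefficients have norm at most $\poly\cdot\,e^{-k/\poly}$. They are therefore Gaussian with variance at most $\poly$.

Let $(u,u')$ be a unit vector in $\R^m\times\R^q$. The standard deviation of $u^\top h_t+u'^\top x_t$ is at least $\|u\|$, because of the independent term $\xi_{t-1}$. It is also at least $\|u'\|/\sqrt\kappa-\|u\|\sqrt{\tr P}$. So the covariance of $(h_t,x_t)$ lies between $I/\poly$ and $\poly\cdot I$. The normalized Hermite polynomials of degree at most $d$ in the whitened vector are orthonormal. The change of basis between them and the monomials has norm at most $\poly$ in both directions. This gives the two bounds on $\E\psi\psi^\top$.

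On $\Omega$ we have $\E\|C\psi\|^2\le2(\kappa+3)+2\kappa$, so $\|C\|_F\le\poly$. Finally, the first three derivatives of $\|\hat y_t-y_t\|^2$ and of $h_t^\top\Lambda h_t$ are polynomials of bounded degree in the Gaussian variables above. They are affine in $y_t$, and their coefficients are at most $\poly$. Cauchy--Schwarz bounds their expectations by $\poly$. The same locally uniform bounds justify differentiating under the expectation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Here we work with the actual data. Starting from $h_1=0$ truncates \eqref{eq:series} and its derivative after $t-1$ terms. By Minkowski's inequality, the truncated series have $L^j$ norm at most $\poly$, and the omitted tails have $L^j$ norm at most $\poly\cdot\,e^{-t/\poly}$. This holds for $j\le4$ in case (L), and for every fixed $j$ in case (G).

In case (L), the gradient of the loss at time $t$ has degree at most two in these series and $(x_t,y_t)$. In case (G), it is a polynomial of bounded degree in these series and $x_t$, and it is affine in $y_t\in L^4$. In both cases H\"older's inequality bounds its second moment by $\poly$. It also bounds by $\poly\cdot\,e^{-t/\poly}$ its $L^1$ distance to the steady-state gradient, whose mean is $\nabla J(\theta)$. Averaging over $T/2<t\le T$ preserves both bounds.
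\end{proof}

\end{document}
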